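# Ekeland variational principles for cycles and Mañé's density conjecture in the $C^2$ topology

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Equilibrium versions of the Ekeland variational principle usually assume that no cycle has negative cost. Here this assumption is dropped and the cycle itself becomes the unknown. Consider a bifunction on a complete metric space that is uniformly Lipschitz in its first argument and lower-semicontinuous in the second one, and whose mean values on finite cycles have a finite infimum. We prove that, after adding a function of one variable with arbitrarily small Lipschitz constant, the infimum is attained at a unique finite cycle. No compactness is needed, and the Lipschitz assumption cannot be replaced with a Hölder one. The method also provides $C^2$-small perturbations for semiconcave bifunctions on closed manifolds. Finally, it shows that the Aubry set of an autonomous Tonelli Lagrangian on a closed manifold of any dimension becomes a fixed point or a periodic orbit after adding a suitable $C^2$-small potential. This is the density form of Mañé's conjecture in the $C^2$ topology.

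**KEYWORDS**
Ekeland variational principle; cyclically antimonotone bifunction; optimal cycle; smooth variational principle; Aubry set; Mañé's conjecture

**AMS CLASSIFICATION**
58E30; 49J27; 37J51

## 1. Introduction

Equilibrium problems in the sense of Blum and Oettli [1] replace the objective function of an optimization problem with a bifunction $h$, whose value $h(x,y)$ is the cost of moving from $x$ to $y$. The Ekeland variational principle [2] was carried over to this setting by Oettli and Théra [3] under the triangle inequality. Castellani and Giuli [4] worked instead with cyclical antimonotonicity, which requires
$$h(x_1,x_2)+h(x_2,x_3)+\dots+h(x_n,x_1)\ge 0$$
for every finite cycle. Bao and Gutiérrez [5] developed this approach for extended-real-valued and vector bifunctions.

Without such a condition there may be no approximate equilibrium. An example is $X=\mathbb Z/3\mathbb Z$ with $h(x,x+1)=-1$ and $h=0$ elsewhere. The natural object to look for is then a cycle of least mean cost. Its existence means that $h$ minus a constant is cyclically antimonotone, with equality on some cycle. The difficulty is that lengths are not bounded, so that even compactness does not help. For instance, if $\alpha$ is irrational, the bifunction $d(x+\alpha,y)$ on $\mathbb R/\mathbb Z$ has no cycle of least mean cost. We ask whether a small perturbation always creates one.

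The closest results belong to dynamical systems. Answering a conjecture of Yuan and Hunt [6] in the expanding case, Contreras [7] proved that a generic Lipschitz function has a periodic optimal orbit for an expanding map of a compact metric space; see also [8]. These proofs use the superpolynomial approximation by periodic orbits of Bressaud and Quas [9]. No such approximation exists for general bifunctions, as the above rotation shows when $\alpha$ is badly approximable.

The second-order form of the question goes back to Mañé [10]. In the formulation of Figalli and Rifford [11], his density conjecture asks for a $C^r$-small potential, $r\geq2$, that turns the Aubry set of a Tonelli Lagrangian into a fixed point or a periodic orbit. They obtained $C^1$-small potentials, and $C^2$-small ones when a sufficiently regular critical subsolution exists [11,12]. The $C^2$ case on surfaces was treated by Contreras [14], building on [13]. We do not know of an earlier unconditional $C^2$ result in higher dimensions.

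Our main results are Theorem 3.3, for complete metric spaces and bifunctions that are Lipschitz in one argument, and Theorem 4.4, which gives $C^2$ density for autonomous Tonelli Lagrangians on all closed manifolds. Both rest on two observations. First, a cycle that is not beaten by cycles having at most $k$ more points becomes optimal after a perturbation of size $O(1/k)$. Second, such cycles can be produced by penalizing the length: a slightly longer competitor that stays close to a penalized minimizer splits into two cycles that are too cheap. Perturbing by the distance to a periodic orbit, and splitting an orbit at a close return, are ideas from [6–8].

Section 2 contains the notation and two standard tools. Section 3 is devoted to the metric principle, its generic and vector forms, and its sharpness. The second-order principles are proved in Section 4.

## 2. Preliminaries

Let $(X,d)$ be a metric space and $h:X\times X\to\mathbb R\cup\{+\infty\}$. A *cycle* of length $|C|=n\ge1$ is a list $C=(x_1,\dots,x_n)$ of points of $X$, not necessarily distinct, whose indices are read modulo $n$. For $\varphi:X\to\mathbb R$ we write
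$$h[C]:=\sum_{i=1}^n h(x_i,x_{i+1}),\qquad \varphi[C]:=\sum_{i=1}^n\varphi(x_i).$$
The corresponding means are $\langle h\rangle_C:=h[C]/n$ and $\langle\varphi\rangle_C:=\varphi[C]/n$. The symbol $h+\varphi$ denotes the bifunction $h(x,y)+\varphi(y)$. Put
$$m(h):=\inf_C\,\langle h\rangle_C .$$
Thus $h$ is cyclically antimonotone if and only if $m(h)\ge0$.

A cycle $O$ with $h[O]<+\infty$ is *optimal* if $\langle h\rangle_O=m(h)$. It is *$N$-optimal* if it has the least mean among the cycles of length at most $N$. It is the *unique optimal cycle* if the optimal cycles are exactly those that run through $O$ one or more times, from any starting point.

Given $O=(v_1,\dots,v_n)$, we denote by $d_O(x)$ the distance from $x$ to $\{v_1,\dots,v_n\}$, and we fix an index $a(x)\in\{1,\dots,n\}$ with $d(x,v_{a(x)})=d_O(x)$. If $h[O]=0$, there is an $n$-periodic function $U:\mathbb Z\to\mathbb R$ such that
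$$U(a+1)-U(a)=h(v_a,v_{a+1}),\quad\forall a\in\mathbb Z. \tag{1}$$

When long cycles are penalized, the usual ordering argument (see [15]) gives a variational principle.

**Lemma 2.1.** *Let $X$ be complete, $h$ be lower-semicontinuous and $m(h)>-\infty$. Let $\beta:\mathbb N\to[0,+\infty]$ tend to $+\infty$ and put $\Phi(C):=\langle h\rangle_C+\beta(|C|)$. If $\Phi(C_0)<+\infty$ and $\theta>0$, there is a cycle $O$ such that $\Phi(O)\le\Phi(C_0)$ and*
$$\Phi(C)+\theta\langle d_O\rangle_C\ge\Phi(O)\quad\text{for every cycle } C.$$

**Proof.** Choose $N$ such that $\Phi(C)>\Phi(C_0)$ whenever $|C|>N$. The excess $e(C,C'):=\max_{x\in C}d_{C'}(x)$ satisfies the triangle inequality. Hence the sets
$$S(C'):=\{C:\Phi(C)+(\theta/N)e(C,C')\le\Phi(C')\}$$
fulfill $S(C)\subset S(C')$ for $C\in S(C')$. Choose $C_{j+1}\in S(C_j)$ with $\Phi(C_{j+1})\le\inf\Phi(S(C_j))+2^{-j}$.

The sequence $(\Phi(C_j))$ decreases to a finite limit, so $\sup_{i>j}e(C_i,C_j)\to0$. Therefore the points of all these cycles form a totally bounded set, and a subsequence of constant length converges to a cycle $O$. By lower-semicontinuity, $O\in S(C_j)$ for all $j$.

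Suppose that $\Phi(C)+\theta\langle d_O\rangle_C<\Phi(O)$. Then $|C|\le N$, and so $C\in S(O)\subset S(C_j)$. It follows that $\Phi(C)\ge\Phi(C_{j+1})-2^{-j}\ge\Phi(O)-2^{-j}$ for all $j$, a contradiction. □

In what follows, $M$ is a closed (compact, without boundary) connected smooth Riemannian manifold, and $d_Z$ is the distance to a set $Z\subset M$. The next lemma is a form of Whitney's regularized distance (see [16, Chapter VI]). What matters is that the constant does not depend on $Z$.

**Lemma 2.2.** *There is $c_M>0$ such that the following holds for every nonempty closed set $Z\subset M$.*

*(i) For each $\rho>0$ there is $f\in C^\infty(M)$ with $f\ge d_Z^2$, $f\le\rho$ on $Z$ and $\|f\|_{C^2}\le c_M$.*

*(ii) Let $2\le r\le\infty$. If $Z$ is a finite set or an embedded circle of class $C^r$, there is $f\in C^r(M)$ with $f\ge d_Z^2$, $f=0$ on $Z$ and $\|f\|_{C^2}\le c_M$.*

**Proof.** Embed $M$ in some $\mathbb R^N$ with diameter at most $1$, and let $\tau$ be the Euclidean distance to $Z$. The letter $c$ denotes constants that depend only on $N$. The Euclidean and Riemannian distances on $M$ are comparable. So it suffices to obtain $f\ge\tau^2/4$ on $M$, with derivatives of order at most two bounded by $c$.

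Mollify the indicator function of $\{\tau\ge2^{-i-1}\}$ at scale $2^{-i-2}$. This gives a smooth function $\chi_i:\mathbb R^N\to[0,1]$ that vanishes on $\{\tau\le2^{-i-2}\}$, equals $1$ on $\{\tau\ge2^{-i}\}$ and satisfies $|D^s\chi_i|\le c\,2^{is}$ for $s=1,2$. At each point at most three of these functions have nonzero derivatives. Hence $F:=\sum_{i\ge0}4^{-i}\chi_i$ is smooth outside $Z$, and on $\{0<\tau\le1\}$ we have
$$\tau^2/4\le F\le c\tau^2,\qquad |DF|\le c\tau,\qquad |D^2F|\le c. \tag{2}$$
Part (i) follows by replacing $\chi_i$ with $1$ for all sufficiently large $i$.

For (ii), near each $z\in Z$ write $Z$ as the zero set of a $C^r$ submersion $P_z$ whose differential at $z$ has orthonormal rows. On a smaller neighborhood, $\|DP_z\|\le2$ and $\tau/2\le|P_z|\le2\tau$. Glue finitely many functions $|P_z|^2$ by a smooth partition of unity to get a $C^r$ function $G$ near $Z$. On $Z$ we have $G=0$, $DG=0$ and $\|D^2G\|\le8$. By continuity, $G$ satisfies (2) on some neighborhood of $Z$.

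For large $I$, take $f:=\chi_IF+(1-\chi_I)G$. The derivatives of $\chi_I$ vanish unless $\tau\le2^{-I}$, so (2) gives the required bounds. □

## 3. Ekeland variational principles for cycles of extended-real-valued bifunctions

In this section we use the following assumptions.

(H1) There is $K>0$ such that $h(x,y)\le h(x',y)+Kd(x,x')$ for all $x,x',y\in X$.

(H2) For every $x\in X$, the function $h(x,\cdot)$ is lower-semicontinuous.

Together they imply that $h$ is lower-semicontinuous on $X\times X$. They pass to $h+\varphi$, with the same $K$, for every continuous $\varphi$.

The first lemma turns optimality among cycles of bounded length into optimality among all cycles.

**Lemma 3.1.** *Assume (H1) and let $k\in\mathbb N$. If a cycle $O$ of length $n$ is $(n+k)$-optimal for $h$, then it is optimal for $h+(2K/k)d_O$.*

**Proof.** Subtracting a constant, suppose that $h[O]=0$. Write $O=(v_1,\dots,v_n)$ and take $U$ as in (1). Consider points $x_0,\dots,x_k$. Put $a:=a(x_0)$ and choose $b\equiv a(x_k)\pmod n$ with $a\le b\le a+n-1$. The cycle
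$$(x_1,\dots,x_k,v_{b+1},\dots,v_{a+n})$$
has length at most $n+k$, so its cost is nonnegative. By (H1),
$$h(v_a,x_1)\le h(x_0,x_1)+Kd_O(x_0),\qquad h(x_k,v_{b+1})\le h(v_b,v_{b+1})+Kd_O(x_k).$$
Therefore
$$0\le\sum_{i=0}^{k-1}h(x_i,x_{i+1})+U(a(x_0))-U(a(x_k))+Kd_O(x_0)+Kd_O(x_k).$$
Given a cycle $C$, add this inequality over the $|C|$ strings of $k$ consecutive edges of $C$, with indices modulo $|C|$. The terms in $U$ cancel and we get $0\le k\,h[C]+2K\,d_O[C]$. □

The next lemma is the counterpart for bifunctions of the locking property of periodic orbits in [6].

**Lemma 3.2.** *Assume (H1) and (H2). Let $O$ be an optimal cycle of least length and $\theta>0$. There is $\rho>0$ such that $O$ is the unique optimal cycle of $h+\theta d_O+\psi$ for every $\rho$-Lipschitz function $\psi$.*

**Proof.** Suppose that $m(h)=0$, write $O=(v_1,\dots,v_n)$ and take $U$ as in (1). For $1\le a,j\le n$, let $e_{a,j}(y)\geq0$ be the cost of the cycle $(y,v_{a+j+1},\dots,v_{a+n})$. This cycle has length $n-j+1$, and it is $(y)$ when $j=n$.

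If $j\ge2$, then $e_{a,j}(v_{a+j})>0$ by the choice of $O$. By lower-semicontinuity and nonnegativity, there are $\omega,K_1>0$ such that
$$e_{a,j}(y)\ge\omega-K_1d(y,v_{a+j}),\quad\forall y\in X,\ \forall a,\ \forall j\ge2.$$
Given $x,y\in X$, put $a:=a(x)$ and choose $j\in\{1,\dots,n\}$ with $a+j\equiv a(y)$. Call $(x,y)$ a *jump* if $j\ne1$. By (H1),
$$e_{a,j}(y)\le h(x,y)+U(a(x))-U(a(y))+Kd_O(x)+Kd_O(y).$$
Adding along a cycle $C$ of finite cost with $J$ jumps, we obtain
$$\omega J\le h[C]+(2K+K_1)\,d_O[C]. \tag{3}$$

Let $\psi$ be $\rho$-Lipschitz, normalized so that $\psi[O]=0$. There is an $n$-periodic function $V$ with $V(b)-V(b-1)=\psi(v_b)$. Its oscillation is at most $\rho n\Delta$, where $\Delta$ is the diameter of $O$. Since $\psi(y)\ge V(a(y))-V(a(y)-1)-\rho\,d_O(y)$, it follows that
$$\psi[C]\ge-\rho\,(d_O[C]+n\Delta J).$$
By (3), if $\rho$ is small enough, independently of $C$, then
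$$h[C]+\theta d_O[C]+\psi[C]\ge\tfrac12\,(h[C]+\theta d_O[C])\ge0.$$
If the left-hand side vanishes, then $h[C]=d_O[C]=0$, and $J=0$ by (3). Hence $C$ runs through $O$. □

We can now state the main result of this section.

**Theorem 3.3.** *Let $(X,d)$ be a complete metric space and let $h:X\times X\to\mathbb R\cup\{+\infty\}$ satisfy (H1), (H2) and $m(h)>-\infty$. Consider a cycle $C_0$ with $h[C_0]<+\infty$ and numbers $0<\varepsilon<\varepsilon'$. Then there exist a cycle $O$ and an $\varepsilon'$-Lipschitz function $\varphi:X\to[0,+\infty)$ such that*

*(a) $\langle h\rangle_O+\varepsilon\langle d_{C_0}\rangle_O\le\langle h\rangle_{C_0}$;*

*(b) $O$ is the unique optimal cycle of $h+\varphi$;*

*(c) $O$ is also the unique optimal cycle of $h+\varphi+\psi$ whenever the Lipschitz constant of $\psi$ is small enough.*

**Proof.** Put $\theta:=(\varepsilon'-\varepsilon)/5$. Choose integers $k\ge2K/\theta$ and $N\ge\max\{k,|C_0|\}$ such that
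$$\log N\ge2k+4Kk/\theta. \tag{4}$$

*Step 1: short cycles.* Apply Lemma 2.1 to $h+\varepsilon d_{C_0}$, with $\beta=0$ on $\{1,\dots,N\}$ and $\beta=+\infty$ elsewhere. We get a cycle $O_1$ that is $N$-optimal for
$$h_1:=h+\varepsilon d_{C_0}+\theta d_{O_1}$$
and satisfies $\langle h_1\rangle_{O_1}\le\langle h\rangle_{C_0}$. If $O_1$ is optimal for $h_1$, put $h_*:=h_1$ and go to Step 4.

*Step 2: a logarithmic penalty.* Otherwise, there are a cycle $C_1$ and $\eta>0$ with $\langle h_1\rangle_{C_1}+\eta\log|C_1|<\langle h_1\rangle_{O_1}$. Apply Lemma 2.1 to $h_1$ and $C_1$ with $\beta=\eta\log$. The resulting cycle $O_2$ satisfies $\langle h_1\rangle_{O_2}<\langle h_1\rangle_{O_1}$, so its length $n$ is greater than $N$. The bifunction $h_2:=h_1+\theta d_{O_2}-\langle h_1\rangle_{O_2}$ fulfills $h_2[O_2]=0$ and
$$h_2[C]\ge\eta\,|C|\log\frac n{|C|}\quad\text{for every cycle } C. \tag{5}$$

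*Step 3: $O_2$ is $(n+k)$-optimal for $h_2+\theta d_{O_2}$.* Suppose that $C=(x_1,\dots,x_\ell)$ satisfies $\ell\le n+k$ and $h_2[C]+\theta d_{O_2}[C]<0$. By (5), $\ell>n$. Moreover, $\ell\log(\ell/n)\le\ell k/n\le2k$, so (5) gives
$$d_{O_2}[C]<2k\eta/\theta .$$
As $\ell>n$, two entries $x_i,x_j$, $i<j$, have a common nearest point in $O_2$. Thus $d(x_i,x_j)<2k\eta/\theta$.

Split $C$ into the cycles $C'=(x_{i+1},\dots,x_j)$ and $C''=(x_{j+1},\dots,x_{i+\ell})$, of lengths $\ell'$ and $\ell''$. By (H1),
$$h_2[C']+h_2[C'']\le h_2[C]+2Kd(x_i,x_j)<4Kk\eta/\theta .$$
On the other hand, (5) yields
$$h_2[C']+h_2[C'']\ge\eta\Big(\ell'\log\frac\ell{\ell'}+\ell''\log\frac\ell{\ell''}-\ell\log\frac\ell n\Big)\ge\eta(\log\ell-2k).$$
For the last inequality, notice that the sum of the first two terms is concave in $\ell'\in[1,\ell-1]$ and is at least $\log\ell$ at both ends. The two estimates contradict (4), and the assertion is proved.

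By Lemma 3.1 and the choice of $k$, the cycle $O_2$ is optimal for $h_*:=h_1+3\theta d_{O_2}$.

*Step 4: conclusion.* In both cases, $h_*$ has an optimal cycle and $m(h_*)\le\langle h\rangle_{C_0}$. In addition, $h_*=h+\varphi_*$, where $\varphi_*\ge\varepsilon d_{C_0}$ is $(\varepsilon+4\theta)$-Lipschitz. Let $O$ be an optimal cycle of $h_*$ of least length and put $\varphi:=\varphi_*+\theta d_O$. Then (a) holds, and (b) and (c) follow from Lemma 3.2. □

**Remark 1.** 1. Let $g$ be proper, lower-semicontinuous and bounded from below, and take $h(x,y)=g(y)$ and $C_0=(x_0)$. By (b), $O$ is a single point $\bar x$. We get $g(\bar x)+\varepsilon d(x_0,\bar x)\le g(x_0)$ and $g(x)+\varepsilon'd(x,\bar x)>g(\bar x)$ for $x\ne\bar x$. This is the Ekeland variational principle with an arbitrarily small loss in the constant.

2. The assumption $m(h)>-\infty$ says that $h$ plus some constant is cyclically antimonotone. It holds whenever $h$ is bounded from below. Theorem 3.3 complements [5, Theorem 3.9] but does not contain it. That result needs no Lipschitz condition and provides an equilibrium point, whereas ours allows cycles of negative cost.

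**Corollary 3.4.** *Under the assumptions of Theorem 3.3, endow the set of Lipschitz functions $\varphi$ such that $m(h+\varphi)>-\infty$ with the topology of the Lipschitz seminorm. It has an open dense subset on which $h+\varphi$ has a unique optimal cycle.*

**Proof.** Apply parts (b) and (c) of Theorem 3.3 to each bifunction $h+\varphi$. □

Uniqueness yields strict efficiency in the vector setting of [5]. Let $Y$ be a locally convex space preordered by a closed convex cone $D$, with positive polar cone $D^+$.

**Corollary 3.5.** *Let $X$ be complete, $f:X\times X\to Y$, $\lambda\in D^+$ and $q\in Y$ with $\lambda(q)=1$. Suppose that $\lambda\circ f$ satisfies (H1), (H2) and $m(\lambda\circ f)>-\infty$. For each $\varepsilon>0$ there are an $\varepsilon$-Lipschitz function $\varphi$ and a cycle $O$ such that*
$$\langle f\rangle_C+\langle\varphi\rangle_C\,q\ \not\le_D\ \langle f\rangle_O+\langle\varphi\rangle_O\,q$$
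*for every cycle $C$, except those that run through $O$ one or more times.*

**Proof.** Apply Theorem 3.3(b) to $\lambda\circ f$ and use that $\lambda$ preserves the preorder. □

Assumption (H1) cannot be replaced with Hölder continuity, even on compact spaces.

**Proposition 3.6.** *For each $\alpha\in(0,1)$ there are a compact metric space $X$, an $\alpha$-Hölder bifunction $h$ and $\varepsilon>0$ such that $h+\varphi$ has no optimal cycle for any $\varepsilon$-Lipschitz function $\varphi$.*

**Proof.** Choose $\rho\in(0,1)$ with $2\rho\le\rho^\alpha$. Let $X$ be the group of $2$-adic integers with the distance $d(x,y)=\rho^{\nu(x-y)}$, where $\nu$ is the $2$-adic valuation. Put $h(x,y):=d(x+1,y)^\alpha$. Every cycle has positive cost, and the cycles $(0,1,\dots,2^s-1)$ show that $m(h)=0$.

Let $\varphi$ be $\varepsilon$-Lipschitz, with $\varepsilon:=(1-2\rho)/4$. Let $\varphi_s$ be obtained by averaging $\varphi$ over each class modulo $2^s$, so that $\varphi_0$ is a constant. The function $\varphi_{s+1}-\varphi_s$ depends only on the class modulo $2^{s+1}$, has zero mean and is bounded by $\varepsilon\rho^s$. Hence it equals $w_s(\cdot+1)-w_s$, where $w_s$ depends only on that class, vanishes at $0$ and has oscillation at most $2\varepsilon(2\rho)^s$.

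The sum $w:=\sum_{s\geq 0}w_s$ satisfies $\varphi=\varphi_0+w(\cdot+1)-w$ and
$$|w(x)-w(y)|\le\sum_{s\ge\nu(x-y)}2\varepsilon(2\rho)^s\le\tfrac12\,d(x,y)^\alpha .$$
As $\varphi[C]-|C|\varphi_0=\sum_i(w(x_i+1)-w(x_{i+1}))$, we get
$$\tfrac12\langle h\rangle_C\le\langle h+\varphi\rangle_C-\varphi_0\le\tfrac32\langle h\rangle_C .$$
Thus $m(h+\varphi)=\varphi_0$, and this value is not attained. □

## 4. Smooth variational principles for semiconcave bifunctions and Tonelli Lagrangians

A function $F:M\to\mathbb R$ is *$K$-semiconcave* if $t\mapsto F(c(t))-Kt^2$ is concave for every unit speed geodesic $c:\mathbb R\to M$. If such a function attains its minimum at $z$, then
$$F(x)\le F(z)+Kd(x,z)^2,\quad\forall x\in M. \tag{6}$$
Indeed, if $c(0)=z$, concavity gives $F(c(t))\le F(z)+pt+Kt^2$ for some $p$, and minimality forces $p=0$. This quadratic estimate will replace (H1).

**Theorem 4.1.** *Let $h:M\times M\to\mathbb R$ be continuous, and suppose that all the functions $h(x,\cdot)$ and $h(\cdot,y)$ are $K_0$-semiconcave for some $K_0\geq 0$. For each $\varepsilon>0$ there is $V\in C^\infty(M)$ with $\|V\|_{C^2}<\varepsilon$ such that $h+V$ has a unique optimal cycle.*

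**Proof.** Suppose that $m(h)=0$ and $\varepsilon\le1$. Put $K:=2K_0+1$ and $\kappa:=\varepsilon/(2c_M)$. Choose $k\in\mathbb N$ and $\delta>0$ with $Kc_M/k<\varepsilon/4$ and $\delta+2K\delta/\kappa<1$. By (6) we have the following property.

(S) Let $\|\varphi\|_{C^2}\le1$ and let a cycle of length at least $2$ minimize the cost of $h+\varphi$ among the cycles of its length. Replacing one entry $x$ with a point $z$ raises the cost by at most $Kd(x,z)^2$.

*Step 1: there are a smooth $\varphi$ with $\|\varphi\|_{C^2}\le\varepsilon/2$ and a cycle $O$ of length $n\ge2$ that is $(n+k+1)$-optimal for $h+\varphi$.* This is clear if $h$ has an optimal cycle, so suppose that all cycles have positive cost.

We claim that $\inf_Ch[C]=0$. Suppose that this infimum is $\omega>0$. Cover $M$ by $p$ sets such that $|h(x,y)-h(x',y)|\le\omega/2$ whenever $x,x'$ lie in the same set. Any cycle $C$ has $s\ge|C|/p$ entries in one of them. Cut $C$ after each of these entries and close each piece. This gives $s\omega\le h[C]+s\omega/2$. Hence $m(h)\ge\omega/(2p)$, which is false.

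For $\sigma>0$, let $P$ minimize $h[C]+\sigma|C|$ over all cycles, and let $b>0$ be the minimum. As $\sigma\to0$, the claim gives $b\to0$. Then $|P|\to\infty$, because the least cost of the cycles of any fixed length is positive. Fix $\sigma$ such that $\delta|P|\ge k+1$.

Put $\varphi:=\kappa f$, where $f$ is given by Lemma 2.2(ii) for the points of $P$. Let $O$ be $(1+\delta)|P|$-optimal for $h+\varphi$. Comparing means with $P$, we get
$$b+\kappa\,d_P^2[O]\le(h+\sigma+\varphi)[O]\le(1+\delta)b .$$
If $|O|>|P|$, two entries $x,x'$ of $O$ have a common nearest point in $P$, and so $d(x,x')^2\le2\delta b/\kappa$. After replacing $x'$ with $x$, the cycle splits into two cycles, each of cost at least $b$ for $h+\sigma+\varphi$. By (S),
$$2b\le(1+\delta)b+2K\delta b/\kappa,$$
contrary to the choice of $\delta$. Hence $|O|\le|P|$. Running through $O$ twice if $|O|=1$, Step 1 is proved.

*Step 2: $O$ is optimal for $h+\varphi+(K/k)d_O^2$.* Put $g:=h+\varphi-\langle h+\varphi\rangle_O$, write $O=(v_1,\dots,v_n)$ and take $U$ as in (1) for $g$. With $a=a(x)$, define
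$$u^-(x):=U(a-1)+g(v_{a-1},x),\qquad u^+(x):=g(x,v_{a+1})-U(a+1).$$
By (S), $u^-+u^+\le Kd_O^2$.

Given $x_0,\dots,x_k$, put $a:=a(x_0)$ and choose $a'\equiv a(x_k)$ with $a-1\le a'\le a+n-2$. The cycle $(x_0,\dots,x_k,v_{a'+1},\dots,v_{a+n-1})$ has length at most $n+k+1$. Therefore
$$u^-(x_0)+\sum_{i=0}^{k-1}g(x_i,x_{i+1})+u^+(x_k)\ge0.$$
Adding over all strings of $k$ consecutive edges of a cycle $C$ gives $k\,g[C]+K\,d_O^2[C]\ge0$, as asserted.

*Step 3: conclusion.* By Lemma 2.2(ii), $O$ becomes optimal after adding to $h+\varphi$ a smooth function of norm less than $\varepsilon/4$. Take an optimal cycle $O'$ of least length for the new bifunction. Add a smooth nonnegative function of norm at most $\varepsilon/4$ that vanishes exactly at the points of $O'$. All optimal cycles now lie in this finite set, and Lemma 3.2 applied to it gives uniqueness. □

We now pass to continuous time. A *Tonelli Lagrangian* of class $C^r$, $2\le r\le\infty$, is a $C^r$ function $L:TM\to\mathbb R$ that is superlinear in the velocity and has $\partial_v^2L$ positive definite. A *closed curve* of period $T>0$ is an absolutely continuous $T$-periodic map $\xi:\mathbb R\to M$, where $T$ need not be the least period. Its action is $\int_0^TL(\xi,\dot\xi)\,dt$, and its mean is the action divided by $T$.

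Let $m(L)$ be the infimum of the means, so that $-m(L)$ is Mañé's critical value. A closed curve is *$N$-optimal* if it has the least mean among the closed curves of period at most $N$. We use three known facts.

(T1) (See [17,18].) The least action $h_t(x,y)$ of the curves from $x$ to $y$ in time $t>0$ is attained and is continuous in $(t,x,y)$. Minimizers are $C^r$ solutions of the Euler–Lagrange equation. Solutions are determined by their initial position and velocity. They preserve the energy $\partial_vL\cdot v-L$, which is a proper function on $TM$.

(T2) (Bernard [19].) There is $u\in C^{1,1}(M)$ such that $L(x,v)-du(x)v\ge m(L)$ on $TM$.

(T3) (See [17,18].) The Aubry set of $L$ is an invariant subset of $TM$ that contains the orbit of every closed curve of mean $m(L)$. It projects one-to-one onto $\{x:\liminf_{t\to\infty}(h_t(x,x)-t\,m(L))=0\}$.

Call $\varphi$ *admissible* if $\varphi\in C^\infty(M)$ and $\|\varphi\|_{C^2}\le1$. By (T1), the action of $L+\varphi$ has a minimum over the closed curves of period $T$. This minimum is continuous in $T$, and the minimizers are solutions.

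These minimizers have speed at most a constant $R$ that depends neither on $T$ nor on the admissible $\varphi$. Indeed, comparison with a constant curve bounds the speed at some time, and conservation of energy then bounds it at all times.

The next lemma cuts an arbitrary closed curve into pieces and closes each piece along a given solution.

**Lemma 4.2.** *There is $K>0$, depending only on $L$ and $M$, with the following property. Let $\varphi$ be admissible, $c\in\mathbb R$, and let $B$ denote the action of $L+\varphi+c$. Let $\gamma$ be a closed solution for $L+\varphi$ with period $T$, image $\Gamma$ and speed at most $R$. Let $\xi$ be a closed curve of period $S$, let $p\in\mathbb N$, and put*
$$\ell:=S/p,\qquad Q:=\frac1\ell\int_0^Sd_\Gamma(\xi(t))^2\,dt .$$
*Then there are times $t_i=t_0+i\ell$, real numbers $a_0,\dots,a_p$, an integer $w$ and closed curves $\xi_0,\dots,\xi_{p-1}$ such that*

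*(i) $-2<a_{i+1}-a_i\le T-2$, $\ a_p-a_0=wT$, and $d(\xi(t_i),\gamma(a_i))^2\le Q$ for all $i$;*

*(ii) the period of each $\xi_i$ lies between $\ell+2$ and $\ell+T+2$;*

*(iii) $\sum_{i=0}^{p-1}B(\xi_i)\le B(\xi)+(p-w)B(\gamma)+KQ$.*

**Proof.** Let $a\in\mathbb R$ and $x\in M$. Write $x=\exp_{\gamma(a)}(s_0e)$ with $|e|=1$ and $s_0=d(x,\gamma(a))$, and let $e(t)$ be the parallel transport of $e$ along $\gamma$. Consider the variation with fixed ends
$$\gamma_s(t):=\exp_{\gamma(t)}\big(s(1-|t-a|)e(t)\big),\qquad t\in[a-1,a+1],\quad 0\le s\le\operatorname{diam}M .$$
Since $\gamma$ is a solution, the derivative of $B(\gamma_s)$ vanishes at $s=0$. On each half of the interval, $(\gamma_s(t),\dot\gamma_s(t))$ is a smooth function of $s$, $t-a$, $(\gamma(t),\dot\gamma(t))$ and $e(t)$, and these range in a fixed compact set. Hence the second derivative of $B(\gamma_s)$ is at most a constant $2K$ depending only on $L$ and $M$. Thus the *detour* $\gamma_{s_0}$, which passes through $x$ at time $a$, satisfies
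$$B(\gamma_{s_0})\le B(\gamma|_{[a-1,a+1]})+Kd(x,\gamma(a))^2. \tag{7}$$

By averaging over $t_0\in[0,\ell]$, choose $t_0$ with $\sum_{i=0}^{p-1}d_\Gamma(\xi(t_i))^2\le Q$. Choose $a_i$ modulo $T$ so that $\gamma(a_i)$ is a nearest point of $\Gamma$ to $\xi(t_i)$, with $a_p\equiv a_0$. Then choose real representatives successively so that (i) holds.

The curve $\xi_i$ consists of four pieces:

1. the first half of the detour through $\xi(t_i)$, which starts at $\gamma(a_i-1)$;
2. the arc $\xi|_{[t_i,t_{i+1}]}$;
3. the second half of the detour through $\xi(t_{i+1})$, which ends at $\gamma(a_{i+1}+1)$;
4. the arc $\gamma|_{[a_{i+1}+1,\;a_i-1+T]}$.

The duration of the last piece lies in $[0,T)$, which proves (ii).

Let $G$ be a primitive of $(L+\varphi+c)(\gamma,\dot\gamma)$, so that $G(t+T)=G(t)+B(\gamma)$. Each half of each detour is used exactly once. By (7),
$$\sum_iB(\xi_i)\le B(\xi)+KQ+\sum_i\big(G(a_i+1)-G(a_i-1)+G(a_i-1+T)-G(a_{i+1}+1)\big).$$
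The last sum equals $pB(\gamma)+G(a_0+1)-G(a_p+1)=(p-w)B(\gamma)$. □

In continuous time, the winding number $w$ takes the place of the pigeonhole principle.

**Lemma 4.3.** *For each $\varepsilon\in(0,1]$ and $k\in\mathbb N$ there are an admissible $\varphi$ with $\|\varphi\|_{C^2}\le\varepsilon/2$ and a closed curve $\zeta$, of some period $S$, that is $(S+2k+2)$-optimal for $L+\varphi$.*

**Proof.** Suppose that $m(L)=0$ and denote by $A$ the action of $L$. If some closed curve has zero action, take $\varphi=0$. So assume that
$$A(\xi)>0\quad\text{for every closed curve }\xi. \tag{8}$$
Put $\kappa:=\varepsilon/(2c_M)$ and fix $\delta>0$ with $3\delta+3K\delta/\kappa<1$.

*Step 1: the infimum of $A$ over the closed curves of period at least $1$ is zero.* Suppose that it is $\omega>0$. Cover $M$ by $N$ sets so small that any two points in one of them are joined by a unit speed geodesic of action at most $\omega/2$.

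Sample a closed curve $\xi$ of period $S\ge1$ at $\lfloor S\rfloor$ equally spaced times. Some $s\ge S/(2N)$ of the samples lie in the same set. Closing by geodesics the $s$ arcs between them, we get $s\omega\le A(\xi)+s\omega/2$. Hence the mean of $\xi$ is at least $\omega/(4N)$. Curves of smaller period can be iterated, so $m(L)>0$, which is false.

*Step 2: the penalized problem.* For $\sigma>0$, let $B$ be the action of $L+\sigma$. Since $A\ge0$ on closed curves, $B$ attains a minimum $b>0$ over the closed curves of period at least $1$. Let $\gamma$ be a minimizer, with period $T$ and image $\Gamma$. By Step 1, $b\to0$ as $\sigma\to0$. By (8) and the continuity of the least action in the period, $T\to\infty$. We only consider values of $\sigma$ for which $T\ge4$.

By Lemma 2.2(i), there is an admissible $\varphi$ such that
$$\|\varphi\|_{C^2}\le\varepsilon/2,\qquad\varphi\ge\kappa d_\Gamma^2,\qquad\varphi\le\delta b/T\ \text{ on }\Gamma .$$
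Let $\zeta$ have the least mean for $L+\varphi$ among the closed curves with period in $[1,(1+\delta)T]$, and let $S$ be its period. A closed curve of period less than $1$ has an iterate with period in $[1,2]$, so $\zeta$ is $(1+\delta)T$-optimal.

Since $T\to\infty$, it suffices to prove that $S\le(1+\delta/2)T$ for all small $\sigma$. Suppose that
$$S>(1+\delta/2)T \tag{9}$$
along a sequence $\sigma\to0$.

*Step 3: $\zeta$ winds at most once along $\gamma$.* Comparing the means of $\zeta$ and $\gamma$ gives
$$B(\zeta)+\int_0^S\varphi(\zeta)\,dt\le\frac ST(1+\delta)b\le(1+3\delta)b .$$
As $B(\zeta)\ge b$, it follows that $\int_0^Sd_\Gamma(\zeta)^2dt\le3\delta b/\kappa$.

Apply Lemma 4.2 to the Lagrangian $L+\sigma$, the solution $\gamma$, the curve $\xi=\zeta$ and $p=\lfloor S\rfloor$. Then $\ell\ge1$ and $Q\le3\delta b/\kappa$. Each $\xi_i$ has period greater than $1$, so $B(\xi_i)\ge b$. By (iii),
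$$pb\le(1+3\delta)b+(p-w)b+3K\delta b/\kappa .$$
Thus $w<2$, and so $a_p-a_0\le T$. By (9), there is an index $i$ for which $j:=a_{i+1}-a_i$ satisfies
$$-2<j\le\frac Tp<\frac{\ell}{1+\delta/2}.$$
Shift the time of each curve so that $t_i=a_i=0$. As $\sigma\to0$ we have $\ell\to1$ and $Q\to0$. By (i),
$$d(\zeta(0),\gamma(0))\to0,\qquad d(\zeta(\ell),\gamma(j))\to0. \tag{10}$$

*Step 4: passing to the limit.* Take $u$ as in (T2) and put $\Lambda(x,v):=L(x,v)-du(x)v\ge0$. On closed curves, $\Lambda$ and $L$ have the same action. Let $W(x)$ be the minimizer of $\Lambda(x,\cdot)$, so that $\partial_vL(x,W(x))=du(x)$. The Legendre transform is a $C^1$ diffeomorphism and $du$ is Lipschitz. Hence $W$ is a Lipschitz vector field. As $\partial_v^2L$ is positive definite, there is $\mu>0$ such that
$$\Lambda(x,v)\ge\mu|v-W(x)|^2\quad\text{whenever }|v|\le R. \tag{11}$$

Both $\gamma$ and $\zeta$ have speed at most $R$. Along a subsequence they converge uniformly on $[-2,2]$ to curves $\gamma_0$ and $\zeta_0$, and $j\to j_0\in[-2,1)$. Their periods are at least $4$. So the integrals of $\Lambda$ along them over $[-2,2]$ are at most $A(\gamma)\le b$ and $A(\zeta)\le2b$, which tend to zero.

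By (11), $\gamma_0$ and $\zeta_0$ are integral curves of $W$ and the velocities converge in $L^2$. Consequently, $\Lambda$ vanishes along both limit curves. By (10) and uniqueness for the Lipschitz field $W$, we have $\gamma_0=\zeta_0$ and $\gamma_0(1)=\gamma_0(j_0)$. Thus $\gamma_0|_{[j_0,1]}$ defines a closed curve of zero action, which contradicts (8). □

The second main result of the paper follows.

**Theorem 4.4.** *Let $M$ be a closed connected manifold and let $L:TM\to\mathbb R$ be a Tonelli Lagrangian of class $C^r$, $2\le r\le\infty$. For each $\varepsilon>0$ there exist $V\in C^r(M)$ with $\|V\|_{C^2}<\varepsilon$, a number $\theta>0$ and a closed solution $\zeta$ for $L+V$, whose image $Z$ is a point or an embedded circle, such that*

*(a) $\zeta$ has mean $m(L+V)$, and every closed curve $\xi$, of period $T$, satisfies*
$$\int_0^T\big(L(\xi,\dot\xi)+V(\xi)-m(L+V)\big)\,dt\ge\theta\int_0^Td_Z(\xi)^2\,dt;$$

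*(b) the Aubry set of $L+V$ is the orbit of $\zeta$, that is, a fixed point or a periodic orbit.*

**Proof.** Suppose that $\varepsilon\le1$. Choose $k\in\mathbb N$ with $2Kc_M/k<\varepsilon/2$, and take $\varphi$, $\zeta$ and $S$ from Lemma 4.3. Let $B$ be the action of $L+\varphi+c$, where $c$ is chosen so that $B(\zeta)=0$. Then
$$B(\xi)\ge0\quad\text{for every closed curve }\xi\text{ of period at most }S+2k+2. \tag{12}$$

*Step 1: the image $Z$ of $\zeta$ may be assumed to be a point or an embedded $C^r$ circle.* By (12), the action of the curve $t\mapsto\zeta(t/s)$, of period $sS$, has a local minimum at $s=1$. Differentiating and using conservation of energy, we get
$$L+\varphi+c=\partial_vL\cdot\dot\zeta\quad\text{along }\zeta.$$
Hence, if $\dot\zeta(t)=0$ for some $t$, the constant curve at $\zeta(t)$ has zero action. In that case we replace $\zeta$ with this constant curve, with period $S$.

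Otherwise, $\zeta$ is an immersion. Suppose that $\zeta(t_1)=\zeta(t_2)$ with $0<t_2-t_1<S$. By (12), both loops determined by these times have zero action. So $\zeta|_{[t_1,t_2]}$ minimizes the action among the closed curves of its period, and it is a periodic solution. By uniqueness of solutions, $t_2-t_1$ is a period of $\zeta$. Hence $Z$ is an embedded circle.

*Step 2: proof of (a).* Let $\xi$ be a closed curve of period $T$. Iterating it, we may assume that $T\ge k$. Choose $p$ with $k\le T/p\le2k$ and apply Lemma 4.2 to the solution $\zeta$ and the curve $\xi$. By (ii) and (12), $B(\xi_i)\ge0$ for all $i$. Since $B(\zeta)=0$, part (iii) gives
$$B(\xi)+\frac Kk\int_0^Td_Z(\xi)^2\,dt\ge0 .$$
Take $f$ from Lemma 2.2(ii) and put $V:=\varphi+(2K/k)f$ and $\theta:=K/k$. Then $\|V\|_{C^2}<\varepsilon$. The action of $L+V+c$ is at least $\theta\int_0^Td_Z(\xi)^2dt$ on $\xi$, and it vanishes on $\zeta$. Therefore $m(L+V)=-c$ and (a) holds. Being a minimizer, $\zeta$ is a solution for $L+V$.

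*Step 3: proof of (b).* By (T3), the Aubry set of $L+V$ contains the orbit of $\zeta$. Let $x$ belong to its projection. There are minimizers from $x$ to $x$ whose durations tend to infinity and whose actions for $L+V+c$ tend to zero. Their speeds are uniformly bounded, by comparison with the constant curve and conservation of energy. By (a), the integrals of $d_Z^2$ along them tend to zero, and so $x\in Z$. As the projection is one-to-one, (b) follows. □

**Remark 2.** 1. Theorem 4.4 needs no extra regularity of critical subsolutions, in contrast with the $C^2$ results of [11,12]. It also needs neither hyperbolicity nor a restriction on the dimension, in contrast with the approach of [13,14]. If $L$ is smooth, so is $V$.

2. Mañé's conjecture is usually stated for a generic potential. As explained in [11], the stability results of Contreras and Iturriaga [20] reduce that statement to the density statement proved here.

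3. The argument controls only the $C^2$ norm of $V$, because the higher derivatives of the function in Lemma 2.2 grow as different arcs of the orbit approach each other. We make no claim about finer topologies.
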